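# How Many Rounds of Coupled Learning Does Stochastic Programming with Endogenous Uncertainty Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict-then-optimize collects its data in one round, whereas coupled learning alternates freely between sampling and optimization. We study the procedures in between. The setting is a stochastic program in fixed dimension $p\ge3$ with a known Lipschitz cost and a bounded initial optimality gap. Its uncertainty is an unknown function of the decision, with bounded Lipschitz Jacobian, plus bounded decision-independent noise. With $K\le\epsilon^{-2}$ rounds, the minimax number of samples needed to come within $\epsilon$ of an $\epsilon$-directional stationary point is $m_*^p$, up to powers of $\epsilon$ whose exponents do not depend on $p$. Here $m_*=\epsilon^{-2}$ for one round, $m_*=\epsilon^{-4/3}$ for two, and $m_*=\max\{(\epsilon K)^{-1},(\epsilon^2K)^{-1/3}\}$ for three or more. We prove the corresponding law on the unit cube, except for $\epsilon^{-3/5}<K<\epsilon^{-1}$, where our bounds do not match. The lower bounds already hold for smooth objectives observed without noise.

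## 1 Introduction

In a stochastic program (SP) with endogenous uncertainty, the decision changes the distribution of the data. Liu, Li and Sen [6] consider the model

$$\min_{x\in X\subset\mathbb R^p}\ f(x)\triangleq \mathbf E\big[\varphi(x,\psi(x)+\tilde\xi)\big],\tag{1}$$

where the cost $\varphi$ is known, but the regression function $\psi$ and the law of $\tilde\xi$ are not. One learns about them by trying a decision $x$ and observing the response $\psi(x)+\tilde\xi$.

That paper compares two approaches. Predict-then-optimize (PO) gathers all its data at once. Coupled learning enabled optimization (CLEO) gathers new data in each trust region (TR) and fits a local linear regression (LLR). In their experiments CLEO needs much less data. However, each iteration requires a new deployment and a wait for its outcome. This raises the question: *how much data does each additional round of coupling save?*

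Let $N(\epsilon,K)$ be the minimax number of samples needed for accuracy $\epsilon$ in $K$ rounds, under the assumptions of Section 1.1. Define $m_*$ as follows.

| Rounds | (G) bounded initial gap | (U) unit cube |
|---|---|---|
| $K=1$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| $K=2$ | $\epsilon^{-4/3}$ | $\epsilon^{-2/3}$ |
| $3\le K\le\epsilon^{-2}$ | $\max\{(\epsilon K)^{-1},(\epsilon^2K)^{-1/3}\}$ | $\max\{(\epsilon K)^{-1/2},(\epsilon^2K)^{-1/7}\}$ |

For fixed $p\ge3$ and small $\epsilon$, our contributions are these.

1. We prove
$$c\,\epsilon^{3}\,m_*^p\ \le\ N(\epsilon,K)\ \le\ C\,\epsilon^{-6}\,m_*^p\,\log^C(1/\epsilon).\tag{2}$$
Under (G) this holds for every $K\le\epsilon^{-2}$. Under (U) the upper bound always holds, and the lower bound holds unless $\epsilon^{-3/5}<K<\epsilon^{-1}$.

2. Relative to PO, a second round reduces the coefficient of $p$ in the sample exponent by one third, and a third round reduces it by one half. No subpolynomial number of further rounds reduces it again.

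3. Suppose that $m^p$ local models are fitted per round. A plain TR step can use radius $m^2\epsilon$ and secure a decrease of order $m^2\epsilon^2$. For $m\le\epsilon^{-1/2}$, our method secures $m^3\epsilon^2$ per round on average, up to logarithms. The lower bound under (G) shows that the power three cannot be improved uniformly in $p$.

4. Under (G), a procedure that uses $\epsilon^{-a}$ samples needs $\Omega(\epsilon^{-2+3(a+3)/p})$ rounds. Thus, for large $p$, a dimension-free sample exponent requires almost as many rounds as gradient descent has iterations.

The bounds (2) determine the coefficient of $p$ but not the additive constant in the exponent, so they are most informative for large $p$. We count samples and rounds, not computation.

### 1.1 Problem setting

Fix $p\ge3$, $q\ge1$ and $\nu\in(0,1]$.

**(A1)** The map $\psi:X\to\mathbb R^q$ and its Jacobian are 1-Lipschitz. The noise has mean zero, satisfies $\|\tilde\xi\|\le1$, and has a law that does not depend on $x$.

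**(A2)** The known cost $\varphi$ is 1-Lipschitz and directionally differentiable.

**(A3)** The known set $X$ is compact and convex. Within sup-norm distance 1 of each of its points, it contains an axis-parallel cube of side $\nu$.

**(A4)** Either **(G)** a point $x^0\in X$ with $f(x^0)-\min_Xf\le1$ is given, or **(U)** $X=[0,1]^p$.

After normalization, (A2) covers the costs of [6], which are sums of smooth functions and a finite maximum of convex functions. Under (G) the worst case is also taken over $X$, whose diameter is unrestricted.

In each *round*, a procedure chooses a finite list of points of $X$, using earlier rounds and a random seed. It then receives an independent response for each entry. In a pricing application, one round is a selling period in which many prices are tested in parallel markets.

We use the stationarity measure of [6],
$$\chi(x)\triangleq\big|\min\{f'(x;v):x+v\in X,\ \|v\|\le1\}\big|.$$
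Since $\chi$ can be discontinuous, we allow a small displacement.

**Definition 1.** A point $\hat x\in X$ is an *$\epsilon$-solution* if some $y\in X$ has $\|y-\hat x\|\le\epsilon$ and $\chi(y)\le\epsilon$. We let $N(\epsilon,K)$ be the least $N\ge1$ such that some procedure, using at most $K$ rounds and $N$ samples in total, returns an $\epsilon$-solution with probability at least $2/3$ on every instance.

### 1.2 Literature review

**Coupled learning.** The analysis in [6] is asymptotic. Shen and Liu [9] obtain $\tilde O(\epsilon^{-2})$ iterations and $\tilde O(\epsilon^{-5})$ samples for a prox-linear method when $\psi$ has three bounded derivatives. Neither paper studies how the optimal sample size depends on the number of rounds.

**Few rounds.** For smooth functions with exact values, gradient flow trapping [3, 5] uses polylogarithmically many rounds. It makes about $\epsilon^{-(p-1)/2}$ queries on the cube and $\epsilon^{-(p-1)}$ on $\mathbb R^p$. Zhou, Han, Takeda and Sugiyama [11] give a constant-round version and show that the exponent $(p-1)/2$ is optimal for logarithmically many rounds. In that regime these results have a sharper additive constant than (2). They also show that $\epsilon^{-2}$ rounds are needed when the dimension grows polynomially in $1/\epsilon$ and each round has polynomially many queries. Brânzei and Li [2] treat discrete local search with constantly or polynomially many rounds. We know of no earlier matching bounds for stationary points at polynomial numbers of rounds between the logarithmic and fully sequential regimes.

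**Unlimited rounds.** Ou, Paudice and Wang [8] show that for $p\ge6$ the randomized query exponent is 2 on $\mathbb R^p$ and $2p/(p+4)$ on the cube. Zhou, Liu and Suzuki [12] independently obtained the first result for $p\ge7$.

**Techniques.** Grid and random warm starts are due to Vavasis [10] and Aldous [1]. Our distance penalties follow Ekeland [4], as do the trapping certificates in [5]. Exploring a component of low cells, and nesting rooms with hidden exits, both appear in [8]. Revealing an instance round by round is standard [2, 7]. The new ingredients are the amortized multiscale screening of Section 2.4 and the decoy branches of Section 4.2.

## 2 A coupled algorithm with screening

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the sup norm, and $B(x,r)$ for a closed sup-norm ball. The positive constants $c,C$ depend only on $p,q,\nu$ and may change between lines.

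### 2.2 LLR models

We use residual-based models in the manner of [6]. They are second-order accurate even when $f$ is nonsmooth. The two results of this subsection are proved in the Appendix.

**Lemma 2.** Assume (A1)–(A3), and let $S$ be a cube of side $\delta\le1$ that meets $X$. One round of $O(\delta^{-4}\log(2/(\delta\beta)))$ samples yields a model $\hat f$ such that $|\hat f-f|\le C\delta^2$ on $S\cap X$ with probability at least $1-\beta$.

This reduces (1) to the following *lattice problem*. We are given a finite set $V\subset\mathbb Z^p$ of diameter at most $R$, where $R$ is a large power of two, and a point $z^0\in V$. The function $F:V\to\mathbb R$ is unknown.

For $w$ a power of two, a *$w$-cell* is a nonempty set $V\cap(wj+\{0,\dots,w-1\}^p)$ with $j\in\mathbb Z^p$. *Surveying* a $w$-cell $Q$ returns a fixed function $F_Q$ with $|F_Q-F|\le w^2$ on $Q$. For $w=1$ it returns the exact value, and we speak of *evaluating* a point. Surveys remain available if we pass to a known subset of $V$ or add a known function to $F$.

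Points at distance 1 are *neighbors*. A point $z$ is *$a$-terminal* if $F(z')\ge F(z)-a$ for all its neighbors $z'\in V$. The goal is to find and evaluate a 2-terminal point with $F(z)\le F(z^0)$.

**Proposition 3.** Assume (A1)–(A4). With probability at least $9/10$, finding an $\epsilon$-solution reduces to a lattice problem in which each survey of width $O(1/\epsilon)$ takes one round and $O(\epsilon^{-4}\log(1/\epsilon))$ samples. Under (G), $R\asymp\epsilon^{-2}$ and $F(z^0)-\min F<R$. Under (U), $R\asymp\epsilon^{-1}$.

### 2.3 Screening

Put $L=\lceil20\log_2R\rceil$. Let $x\in V$. For each of at most $L$ widths $w$, let $\mathcal Q_w$ be a family of $w$-cells and let $M_w\ge1$ be an integer.

*Screening from $x$* is a single round. It evaluates $x$ and surveys $\lceil L|\mathcal Q_w|/M_w\rceil$ independent uniform cells from each family. It returns the point $y$ with the smallest upper estimate, where the estimates are $F(x)$ at $x$ and $F_Q+w^2$ on a sampled cell $Q$.

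**Lemma 4.** We have $F(y)\le F(x)$. With probability at least $1-Le^{-L}$, for every $w$, fewer than $M_w$ cells $Q\in\mathcal Q_w$ satisfy $\min_QF<F(y)-2w^2$.

*Proof.* The first claim is immediate. For the second we may assume $|\mathcal Q_w|\ge M_w$. The sample misses the $M_w$ cells with the smallest minima with probability at most $e^{-L}$. If it contains such a cell $Q'$, then $F(y)-2w^2\le\min_{Q'}F$. □

Our algorithms screen at most $R^3$ times, so all screenings succeed with probability at least $9/10$. The analysis takes place on this event. A run that would exceed its budget is aborted.

### 2.4 The descent routine

Fix a power of two $m\in[2,R]$. The *$\mu$-gain* of a move $x\to y$ is $F(x)-F(y)-\mu|y-x|$. By the triangle inequality, the gain of a succession of moves is at least the sum of their gains. Every new iterate is evaluated.

A TR step refines its cells by branch and bound, which is affordable only if few cells are as low as the current iterate. Screening ensures this at width $w$ once the iterate has descended a further $5w^2$. Up to logarithms, that descent takes $w/m$ rounds, and the guarantee remains valid over a distance $m^2w$. The ratio is $m^3$ at every width.

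**Algorithm 1.** $\mathrm{Descend}(V,x,\mu,\Delta)$

1. If $\Delta<1024$, repeatedly move to a neighbor that lowers $F$ by more than 1. Return when there is none, or when the $\mu$-gains sum to at least $\Delta$.
2. Let $W$ be the largest power of two with $W\le\sqrt\Delta/32$. Set $\mu'=\mu+1/L$, $w_0=\min\{W,m\}$ and $\tau=Ww_0$. For each width $w\in(m,W]$, set $r_w=12L^2m^2w$ and leave its *anchor* $a_w$ undefined.
3. While the $\mu$-gains sum to less than $\Delta$, do the following.
   - **Refresh**, if some $a_w$ is undefined or satisfies $|x-a_w|>r_w$.
     - Set $a_w=x$.
     - Screen the $w$-cells meeting $B(a_w,2r_w)$, for the function $F+\mu'|\cdot-a_w|$ and with $M_w=m^p$. Move to the result.
     - Move to $\mathrm{Descend}(V,x,\mu',5w^2)$. If that call missed its target gain, return $x$.
   - **TR step**, otherwise.
     - Put $B=V\cap B(x,3L\tau)$ and $H=F+\mu'|\cdot-x|$. Survey the $W$-cells of $B$.
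     - While the current width $w$ exceeds $w_0$, keep the cells with $\min H_Q\le F(x)+w^2$ and survey their subcells of width $w/2$.
     - Evaluate a minimizer $y$ of the last models. If $H(y)\le F(x)-\tau$, move to $y$. Otherwise return $\mathrm{Descend}(B,x,\mu'+1/L,3\tau)$.
4. Return $x$.

## 3 Sample complexity analysis

### 3.1 One, two and three rounds

**Proposition 5.** The lattice problem can be solved with $O(R^p)$ surveys in one round, $O(R^{2p/3})$ surveys in two rounds, and $O(L^2R^{p/2})$ surveys in three rounds.

*Proof.* With one round, evaluate every point. Otherwise we find some $x$ with $F(x)\le F(z^0)$ and then minimize $F+|\cdot-x|$ exactly. The minimizer is 1-terminal, and to find it we need only evaluate the set
$$E=\{z:F(z)+|z-x|\le F(x)\}.$$

With two rounds, first evaluate $z^0$ and survey all cells of a width $w\asymp R^{1/3}$. The point $x$ with the smallest upper estimate has $F(x)\le\min F+2w^2$. Hence $E\subset B(x,2w^2)$, which the second round evaluates.

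With three rounds, first screen from $z^0$ all cells of every width $w\le\sqrt R$, with $M_w=\lceil(\sqrt R/w)^p\rceil$. Call the result $x$. In the second round evaluate $x$ and, for each such $w$, survey the $O(w^p)$ cells meeting $B(x,20w^2)$. Mark those with $\min F_Q\le F(x)-4w^2$. By Lemma 4, the marked cells of each width contain at most $M_ww^p\le2R^{p/2}$ points.

If $z\in E$ and $|z-x|\ge5$, choose $w$ with $5w^2\le|z-x|<20w^2$. The $w$-cell of $z$ is then marked. The third round evaluates the marked cells and $B(x,5)$. □

### 3.2 Many rounds

**Proposition 6.** Let $1\le D\le5R^2$. Starting from $x\in V$, one can find $y$ with $F(y)\le F(x)$ such that $y$ is 1-terminal or $F(y)\le F(x)-D$. This takes
$$O\big(L(1+\sqrt D/m+D/m^3)\big)$$
rounds of $O(L^{2p+1}m^p)$ surveys each.

*Proof.* We call Descend at most $\lceil D/m^4\rceil$ times, with $\mu=0$ and $\Delta=\min\{D,m^4\}$. A nested call at least halves the target and raises the slope by at most $2/L$. All slopes therefore stay below $1/2$.

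We prove by induction that each call has nonnegative $\mu$-gain, that it gains at least $\Delta$ or returns a 1-terminal point, and that it takes at most $AL\max\{1,\sqrt\Delta/m\}$ rounds, for an absolute constant $A$. For $\Delta<1024$ this is clear, since each move gains at least $1/2$.

*Correctness.* Every move in the loop has nonnegative $\mu'$-gain. In a TR step, the cell containing a minimizer of $H$ is always kept, so $H(y)\le\min_BH+2\tau$. If $y$ is rejected, then $\min_BH>F(x)-3\tau$.

The final call therefore cannot gain $3\tau$. It returns a point $z$ that is 1-terminal in $B$ and satisfies $H(z)+|z-x|/L\le F(x)$. Hence $|z-x|<3L\tau$. All neighbors of $z$ in $V$ then belong to $B$, so $z$ is 1-terminal in $V$.

*Surveys.* A screening uses $O(L(L^2m)^p)$ surveys, and the first round of a TR step uses $O((Lm)^p)$. It remains to count the cells kept at a width $w\in(m,W]$.

Let $H_w=F+\mu'|\cdot-a_w|$, and let $y_w$ be the result of the last screening at that width. The recursive call achieved $H_w(x)\le H_w(y_w)-5w^2$, and later moves do not increase $H_w(x)$. A kept cell contains a point $z$ with $H(z)\le F(x)+2w^2$. By the triangle inequality,
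$$H_w(z)\le H_w(x)+2w^2\le H_w(y_w)-3w^2 .$$
Also $3L\tau\le3Lm^3\le r_w$, so $z\in B(a_w,2r_w)$. By Lemma 4, fewer than $m^p$ cells are kept.

*Rounds.* Since $\Delta<4096W^2$, there are $O(W/w_0)$ TR steps. If $W\le m$, there are no refreshes and each TR step takes two rounds. The whole recursion then takes $O(L)$ rounds.

Suppose $W>m$. The TR steps take $O(LW/m)$ rounds, and the final call takes at most $2ALW/m$. A refresh at width $w$ takes at most $2+\sqrt5ALw/m\le3ALw/m$ rounds.

A move of length $s$ has $\mu$-gain at least $s/L$. So the iterate travels less than $L\Delta$ while the loop condition holds, and width $w$ is refreshed at most $1+L\Delta/r_w$ times. Summing over at most $L$ widths, and using $\sqrt\Delta\le m^2$, bounds the total by
$$O\!\Big(\frac{LW}m\Big)+\frac{8ALW}{m}+\frac{AL\Delta}{4m^3}\ \le\ \Big(O(1)+\frac A4+\frac A4\Big)\frac{L\sqrt\Delta}m .$$
This closes the induction for large $A$. □

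On a small domain, one global screening saves further rounds.

**Proposition 7.** If $m\le\sqrt R$, the lattice problem can be solved in $O(L^2(R/m^2+R^2/m^7))$ rounds of $O(L^{2p+1}m^p)$ surveys each.

*Proof.* Put $u=R/m^2$ and $W=R/m$. Screen from $z^0$ all cells of every width $w\in[u,W]$, with $M_w=(W/w)^p$. Let $v$ be the value of the resulting point. Since $M_W=1$, we have $\min F\ge v-2W^2$. Apply Proposition 6 with $D=5u^2$. Unless this solves the problem, begin stage $w=u$.

Stage $w$ starts from a point $x$ with $F(x)\le v-5w^2$, which forces $w<W$. Call a $w$-cell *low* if $\min F_Q\le v-4w^2$. There are fewer than $M_w$ low cells, and they contain every point with $F\le F(x)$. Let $d(z)$ be the graph distance from $x$ within the union of the low cells, and let $U=\{z:d(z)\le15w^2\}$.

Starting from the cell of $x$, survey in each round all cells within $w/u$ cells of a low cell already found. Such a round uses at most $M_w(3w/u)^p=(3m)^p$ surveys and extends the explored distance by $w^2/u$. After $15u$ rounds we know $U$ and the restriction of $d$ to $U$.

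Next survey the at most $m^p$ cells of width $u$ that cover $U$. For $H=F+d$, this gives a point $y\in U$ with $H(y)\le\min\{H(x),\min_UH+2u^2\}$. Apply Proposition 6 to $(U,H)$ with $D=3u^2$. It must return a 1-terminal point $z$ of $(U,H)$, and $F(z)+d(z)\le F(x)$.

If $d(z)<15w^2$, then every neighbor of $z$ with smaller $F$ belongs to $U$, so $z$ is 2-terminal for $(V,F)$. Otherwise $F(z)\le v-20w^2$, and stage $2w$ begins at $z$. There are at most $L$ stages, each of $O(u+L(1+u/m+u^2/m^3))$ rounds. □

**Theorem 8.** Under (A1)–(A4), for all sufficiently small $\epsilon$ and all $1\le K\le\epsilon^{-2}$,
$$N(\epsilon,K)\le CK\epsilon^{-4}m_*^p\log^C(1/\epsilon).$$

*Proof.* We apply Proposition 3. For $K\le2$, use Proposition 5. For $K\ge3$, let $m$ be the least power of two above $C_1Lm_*$, where $C_1$ is a large constant. If $m>\sqrt R$, use the three-round method. Otherwise use Proposition 6 with $D=R$ under (G), and Proposition 7 under (U). Each takes at most $K$ rounds. In all cases the surveyed widths are $O(1/\epsilon)$. □

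## 4 Lower bounds

### 4.1 Trenches and rooms

Put $n=p-1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^n$. We call $t$ *time*. The hard objectives are built on $\Omega=[-2R,2R]^p$ and rescaled afterwards.

Fix a smooth radial function $\Phi$ on $\mathbb R^n$ that equals 1 for $\|y\|\le1$, equals 0 for $\|y\|\ge2$, and has negative radial derivative in between. A *bump* with center $\gamma$ and width $u$ is the function $\Phi((y-\gamma)/u)$. Our objectives have the form

$$f(t,y)=t-\sum_jh_jS_j(t,y)-A(t)\,\Phi\Big(\frac{y-\gamma(t)}{u(t)}\Big).\tag{3}$$

The last term is the *trench*. Its depth grows at the rate $A'=2$, so its floor slopes down as $t$ increases. The other terms are *rooms*, with constant depths $h_j\ge0$ and profiles $S_j$, and their floors slope up.

The terms are nested: each profile equals 1 on the supports of all later profiles and of the trench. The only exception concerns the innermost room during the open and merge moves below.

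On $-R\le t\le0$ there are no rooms, $\gamma=0$, and $u$ decreases from $2R\sqrt n$ to an *initial width*. For $t\le-R$ it stays at $2R\sqrt n$. From $t=0$ on, $f$ is built from consecutive *moves*. Every change interpolates between its initial and final data with a fixed smooth monotone step function that is constant near its endpoints.

- **Jump.** The center $\gamma$ moves to a new point.
- **Open.** Part of the trench's depth is split off as a new innermost room with the same profile. The trench then narrows, and the room may widen, about their common center.
- **Merge.** The trench widens to match a concentric innermost room, and their depths are added.
- **Shrink.** The innermost profile changes to a pointwise smaller one.
- **Carry.** The innermost profile is a sum of bumps. They are translated with their supports kept disjoint, and the trench moves with the bump containing it.
- **Cap.** The trench fades to zero. Its support during this move is called the *cap*.

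The construction is *legal* if the following hold for $t\ge-R$, with fixed constants.

- Every bump in a term of depth $a$ has width at least $c\sqrt a$, and the trench has $1\le u\le CA$.
- Each move, and the initial narrowing, lasts at least $c$ times every displacement or change of width it causes. It also lasts at least $c\sqrt a$ for each term of depth $a$ that it changes.

The next lemma is proved in the Appendix.

**Lemma 9.** A legal $f$ is smooth. On $\mathbb R\times[-2R,2R]^n$ it satisfies $\|\nabla^2f\|\le C$ and $\|\nabla f\|\le C\sqrt{a_{\max}}$, where $a_{\max}$ is the largest depth. Outside the cap it satisfies $\|\nabla f\|\ge c$. The constants do not depend on the number of moves or rooms.

### 4.2 A random construction with decoys

Let $m$ be a large integer. The construction has levels $1,\dots,I$, with widths $w_i$ and ranges $\sigma_i$. We always take $\sigma_1=mw_1$. If $I=1$, any $w_1\ge m$ is allowed. If $I\ge2$, set
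$$w_1=m^2,\qquad \rho_2=m^3,\qquad \rho_i=\max\{\sigma_{i-1},mw_i\}\ \ (i\ge3),\qquad \sigma_i=m\rho_i\ \ (i\ge2),$$
and require
$$w_2\le m^{5/2},\qquad w_i\ge4w_{i-1},\qquad \sigma_i\le w_{i-1}^2\qquad(2\le i\le I).\tag{4}$$
The *standard widths* $\bar w_1=m^2$, $\bar w_2=m^{5/2}$ and $\bar w_i=m^i$ for $i\ge3$ satisfy (4), with $\sigma_i=m^{i+2}$.

Each occurrence of $U$ below is an independent uniform point of the Euclidean unit ball of $\mathbb R^n$.

A *level-1 run* about a center $o^+$ consists of $\lfloor w_1/m\rfloor$ jumps to points $o^++\sigma_1U$, each lasting $\sigma_1$. For $i\ge2$, a *level-$i$ run* about $o^+$ consists of $\lfloor w_i^2/(10w_{i-1}^2)\rfloor$ *blocks*. For $i\ge3$, a block has six phases.

1. Jump to $o=o^++\sigma_iU$.
2. Open a room, leaving depth $w_{i-1}^2$ in the trench. The room widens to $3\rho_i$, and the trench narrows to $w_{i-1}$.
3. Perform a level-$(i-1)$ run about $o$.
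4. Jump to the *exit* $e=o+\rho_iU$.
5. Shrink the room to the bump of width $w_i$ at $e$.
6. Merge.

At level 2 the room is too small to hide its exit, so we give it many decoy exits. Let $\{g_j\}$ be the points of $5w_2\mathbb Z^n$ with $\|g_j\|\le m^3$. Their number is of order $(m^3/w_2)^n$. Phases 4 and 5 are replaced by the following.

- (a) Draw a uniform index $J$ and jump to $o+g_J+w_2U/2$. We call the last summand the *offset*.
- (b) Shrink the room to the sum of the bumps of width $w_2$ at the points $o+g_j$. These bumps are the *branches*.
- (c) Carry branch $j$ to $o_j=o+(m^3/w_2)g_j$.
- (d) For $l=1,\dots,m$, carry each branch $j$ to $o_j+m^3U_{j,l}$, in time $m^3$.
- (e) Shrink the room to branch $J$. Its center is the exit $e$.
- (f) Jump to $e$.

All moves of a level-$i$ block whose duration was not specified last $w_{i-1}^2$. The full construction assumes $R\le Cw_I^2$, and takes initial width $w_I$ and $A(-R)=w_I^2$. It performs one level-$I$ run about 0, followed by a cap lasting $w_I$. Let $e^*$ be the center of the cap.

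We check legality. A level-$i$ block lasts at most $10w_{i-1}^2$, so a level-$i$ run lasts at most $w_i^2$. By induction, the run stays within $2\sigma_i$ of its center. In phase (d) the branches stay in disjoint *lanes*, namely the balls of radius $2m^3$ about the $o_j$. Together with $w_i\ge4w_{i-1}$, these facts give the nesting.

At level $i$ the trench has depth of order $w_i^2$, and a room has depth $O(w_i^2)$. Their widths are at least $w_i$. During an open or merge move the level-$i$ trench has width at most $w_{i+1}\le w_i^2$. Displacements at level $i$ are $O(\sigma_i)$, and they are $O(m^3)$ in (d). Hence (4) makes the construction legal.

All durations and depths are deterministic. The total number $T$ of jumps in level-1 runs satisfies
$$T\ge20^{-I}w_I^2/\sigma_1.\tag{5}$$

**Proposition 10.** Suppose a randomized procedure makes at most $N$ exact evaluations of $f$ in $K<T$ rounds, where $K,N\ge1$. Then its output $(t,y)$ satisfies $\|y-e^*\|\le3w_I$ with probability at most $CKNm^{-n}$.

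*Proof.* Fix the seed. We may assume that the procedure respects its budgets for arbitrary answers.

*Step 1: surrogate objectives.* Let $\tau_k$ be the time at which the $k$-th level-1 jump ends, and let $b$ be the position of that jump within its run. Define $f_k=f$ for $t\le\tau_k$. For $t>\tau_k$, keep in (3) only the term $t$ and the rooms open at time $\tau_k$, with two changes.

- Each of these rooms shrinks to zero in its phase 5 or (e), leaving no exit.
- In the open level-2 room, the entries $U_{J,l}$ with $l>b$ are replaced by independent copies, drawn afresh for each $k$.

Let $\mathcal G_k$ be generated by all draws of the construction made before jump $k$. If $I\ge2$ and $b\ge2$, include also the modified array used by $f_{k-1}$. Then $f_{k-1}$ is $\mathcal G_k$-measurable for $k\ge2$.

For every value of $J$, that modified array and the removed entries $(U_{J,l})_{l\ge b}$ are jointly independent and uniform. Hence, given $\mathcal G_k$, the following are independent and have their original laws:

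- the target of jump $k$ and the later targets of its run;
- the index $J$, the offset, the entries $(U_{J,l})_{l\ge b}$, and the copies used by $f_k$;
- all draws made after the current level-2 block.

In particular, the exit of any level-$i$ block unfinished at time $\tau_k$ has conditional density at most $C(mw_i)^{-n}$. For $i\ge3$ this follows from $\rho_i\ge mw_i$. For $i=2$ the density is at most
$$C(w_2/m^3)^n\,m^{-3n}\le C(mw_2)^{-n},$$
because $w_2^2\le m^5$.

*Step 2: a fixed point rarely distinguishes $f$ from $f_k$.* We claim that, for every $x=(t,y)$,
$$\mathbb P\big(f(x)\ne f_k(x)\mid\mathcal G_k\big)\le Cm^{-n}.\tag{6}$$
We use the fact that a convex combination of two independent vectors with densities at most $\delta$ has density at most $2^n\delta$. The following cases cover all $t>\tau_k$.

1. *The rest of the current level-1 run, and phase (a).* The functions differ only on the trench, which has width $w_1$. Its center lies between two independent targets with densities at most $C(mw_1)^{-n}$.

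2. *Phases (b) and (c), and the carries $l\le b$ of (d).* Again they differ only on the trench. The point $y$ lies in at most one branch or lane. So $J$ must take one prescribed value, and the offset must fall in a ball of radius $2w_1$. The probability is at most $C(w_2/m^3)^n(w_1/w_2)^n=Cm^{-n}$.

3. *The rest of the current level-2 block.* They differ only on the true or modified branch $J$. Its center is a convex combination of entries that are uniform and independent given $\mathcal G_k$ and $J$. The probability is at most $C(w_2/m^3)^{2n}\le Cm^{-n}$.

4. *A later block of the current level-$i$ run, $i\ge2$.* In phase 1 they differ on a trench of width $w_i$. It lies between an exit and an independent center, both with density at most $C(mw_i)^{-n}$. In the other phases they differ on a set $o+Z$, where $Z$ is independent of $o$ and has volume at most $C\rho_i^n$. This includes the union of the branches when $i=2$. The probability is at most $C(\rho_i/\sigma_i)^n=Cm^{-n}$.

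5. *Phases 4–6 of the current level-$i$ block, $i\ge3$.* In phase 4 they differ on a trench of width $w_{i-1}$ between two independent exits. Afterwards they differ only within $2w_i$ of the block's exit. The density bounds of Step 1 apply.

6. *The cap.* They differ only within $2w_I$ of $e^*$, whose conditional density is at most $C(mw_I)^{-n}$. After the cap they agree.

*Step 3: induction on rounds.* Let $E_k$ be the event that $f$ and $f_k$ produce the same transcript in the first $k$ rounds, with $E_0$ certain. Let $P_k$ be the set of points queried in the first $k$ rounds when the procedure is run on $f_{k-1}$. For $k=1$, this is its fixed first batch.

The set $P_k$ is $\mathcal G_k$-measurable and has at most $N$ points. On $E_{k-1}$ it is also the set queried on $f$ in the first $k$ rounds. If moreover $f=f_k$ on $P_k$, then $E_k$ holds. So (6) gives $\mathbb P(E_K^c)\le CKNm^{-n}$.

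On $E_K$ the output equals the output on $f_K$, which is $\mathcal G_{K+1}$-measurable. The conditional density bound for $e^*$ completes the proof. □

### 4.3 The minimax lower bound

On the unit cube, the construction must be folded to fit. The next lemma is proved in the Appendix.

**Lemma 11.** Let $f$ be as in Section 4.2, and put $\sigma=\sigma_I$ and $\ell=\max\{2w_I^2,R\}$. Suppose that $\sigma\le c_0R$ and $\ell\le c_0\sigma(R/\sigma)^n$, where $c_0>0$ depends only on $p$. Then there are a deterministic embedding $\Theta$ of $[0,3\ell]\times\{\|y\|\le5\sigma\}$ into $[0,R]\times[-R,R]^n$ and a smooth function $\tilde f$ on $\Omega$ with the following properties.

(a) The derivatives of $\Theta$ and $\Theta^{-1}$ are bounded, $\|\nabla^2\tilde f\|\le C$ and $\|\nabla\tilde f\|\le CR$. Outside the image of the cap, $\|\nabla\tilde f\|\ge c$.

(b) We have $\tilde f=f$ for $x_1\le0$. For $x_1\ge0$ and outside the image of $\Theta$, the function $\tilde f$ is an increasing function of $x_1$ alone.

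(c) Each value of $\tilde f$ can be computed from one value of $f$.

**Theorem 12.** Under (A1)–(A4), for all sufficiently small $\epsilon$,
$$N(\epsilon,K)\ge cK^{-3/2}m_*^{p-1}.$$
Under (G) this holds for $1\le K\le\epsilon^{-2}$. Under (U) it holds for $1\le K\le\epsilon^{-3/5}$ and for $\epsilon^{-1}\le K\le\epsilon^{-2}$. It holds even when $\varphi(x,\omega)=\omega_1$, $\tilde\xi=0$ and $\psi$ is infinitely differentiable.

*Proof. Scaling.* Let $\eta=C_2\epsilon$ with $C_2$ large. Take $R\asymp\eta^{-2}$ under (G), and $R=1/(4\eta)$ under (U). On $X=\eta\Omega$, translated if necessary, put $\psi_1(x)=\kappa\eta^2f(x/\eta)$, and set the other coordinates of $\psi$ to zero.

Each function used below has gradient $O(1/\eta)$, and under (G) it has oscillation $O(\eta^{-2})$. So (A1)–(A4) hold for a small constant $\kappa$.

Each such function also has the following shape. For $t\le-R$ it is a decreasing function of $t$ alone. For $-R\le t\le0$ it is radially nondecreasing in $y$. For $t\ge0$ and outside $[0,R]\times[-R,R]^n$, it is an increasing function of $t$ alone.

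Consequently, a step of length $R$ against $\partial_tf$, or against $\nabla_yf$, stays in $\Omega$. This gives $\chi(x)\ge c\eta\|\nabla f(x/\eta)\|$. For large $C_2$, every $\epsilon$-solution therefore lies within distance 1 of the cap, in the unscaled coordinates.

We may assume that the claimed bound exceeds 1. Since $c$ is small, this makes $m$ large in the choices below. In the multilevel choices it also gives $m\ge\epsilon^{-1/(3n)}$, so that $I$ is bounded in terms of $p$. For $K\ge3$, a small constant $c'$ ensures $T>K$ by (5). Proposition 10 then yields $N\ge cm^n/K$.

*Case (G), $K\ge3$.* Put $w=1/\eta$ and $R=4w^2$. If $K\le\epsilon^{-1/2}$, take $I=1$, $w_1=w$ and $m=\lfloor c'w/K\rfloor$.

Otherwise take $m=\lfloor c'(w^2/K)^{1/3}\rfloor$, so that $4m^2\le w$. Let $I$ be the largest index with $4\bar w_{I-1}\le w$. Use the standard widths below level $I$, and set $w_I=\min\{w,\bar w_I\}\ge w/4$. Then (4) holds. In both cases $m\asymp m_*$, and the construction fits in $\Omega$ without folding.

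*Case (U), $K\ge3$.* Put $\sigma=c_1RK^{-1/n}$. If $K\le\epsilon^{-3/5}$, take $I=1$, $m=\lfloor c'(\sigma/K)^{1/2}\rfloor$ and $w_1=\sigma/m$.

If $K\ge\epsilon^{-1}$, take $m=\lfloor c'(\sigma^2/K)^{1/7}\rfloor$. Then $m^7\le\sigma$, so some $I\ge5$ satisfies $m^{I+2}\le\sigma<m^{I+3}$. Use the standard widths below level $I$, and set $w_I=\sigma/m^2$. Condition (4) holds because $\sigma_I=\sigma<m^{2I-2}$.

In both cases $\sigma_I=\sigma$, $R\le Cw_I^2$ and $w_I^2\le CK\sigma$, with the last constant independent of $c_1$. So Lemma 11 applies for small $c_1$. A procedure for $\tilde f$ gives a procedure for $f$, and a successful output pulls back to within $3w_I$ of $e^*$. Since $m^n\ge cK^{-1/2}m_*^n$, the bound follows.

*Case $K\le2$.* Take $A(-R)=R$ and initial width $\sqrt R$. Jump to $o=RU/2$ in time $R/2$. If $K=1$, put $e=o$.

If $K=2$, put $r=R^{2/3}$. Open a room that widens to $3r$, leaving a trench of depth $r$ that narrows to $\sqrt r$. Then jump to $e=o+rU$. Both moves last $r$.

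Now, while the trench has width $u\ge25$, open a room of unchanged width, leaving depth $u$, and narrow the trench to $\sqrt u$ in time $u$. Finally jump by $\pm3u$ along a fixed direction with a uniform sign, cap the trench, and shrink the rooms to zero one at a time. Give these last moves durations equal to the square roots of the depths they change. This is legal. The sign affects $f$ only within distance $O(1)$ of $e$ in $y$, and no output is correct for both signs.

For $K=1$, the queries meet that region with probability at most $CNR^{-n}$.

For $K=2$, compare $f$ with the function that keeps only the first room after it opens. That function depends only on $o$. At each time the two differ only within $O(\sqrt r)$ of a point of density at most $CR^{-n}$. They therefore agree on the first batch except with probability $CN(\sqrt r/R)^n=CNr^{-n}$. The second batch computed from the comparison function depends only on $o$, so it comes within $O(1)$ of $e$ with probability at most $CNr^{-n}$.

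For both values of $K$, the success probability is at most $1/2+CNm_*^{-n}$. □

Since $K^{3/2}m_*\le C\epsilon^{-3}$, Theorems 8 and 12 give (2). The inequality $m_*\ge(\epsilon^2K)^{-1/3}$ under (G) then gives the following.

**Corollary 13.** Assume (A1)–(A3) and (G), let $a\ge0$, and let $\epsilon$ be sufficiently small. If $N(\epsilon,K)\le\epsilon^{-a}$, then $K\ge c\,\epsilon^{-2+3(a+3)/p}$.

## 5 Conclusions

Under a bounded initial gap, we have determined the coefficient of the dimension in the minimax sample exponent for every number of rounds up to $\epsilon^{-2}$. The coefficient is 2 for PO, $4/3$ for two rounds, and 1 for three. With $\epsilon^{-\alpha}$ rounds, $0<\alpha\le2$, it is $\max\{1-\alpha,(2-\alpha)/3\}$.

Two questions remain open. One is the additive constant in the exponent. The other is the unit cube with $3/5<\alpha<1$, where our results place the coefficient between $1/7$ and $(2-\alpha)/7$.

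## 6 Appendix

**Proof of Lemma 2.** By (A3) and convexity, $X$ contains a cube of side $\nu\delta$ within distance $\delta$ of $S\cap X$. Let $u_0$ and $u_i=u_0+\nu\delta\mathbf e_i$, $1\le i\le p$, be vertices of that cube. At each $u_i$ draw $s=\lceil C\delta^{-4}\log(2/(\delta\beta))\rceil$ responses $\omega_{ij}$, with mean $\bar\omega_i$.

By Hoeffding's inequality, all the means are within $\delta^2$ of $\psi(u_i)$ with probability at least $1-\beta/2$. The least-squares slope $\hat B$ has columns $(\bar\omega_i-\bar\omega_0)/(\nu\delta)$. By Taylor's theorem,
$$\|\hat B(x-u_0)-\psi(x)+\psi(u_0)\|\le C\delta^2\qquad\text{on }S\cap X.$$

Define
$$\hat f(x)=\frac1s\sum_j\varphi\big(x,\omega_{0j}+\hat B(x-u_0)\big).$$
This is within $C\delta^2$ of $s^{-1}\sum_j\varphi(x,\psi(x)+\xi_{0j})$, where $\xi_{0j}=\omega_{0j}-\psi(u_0)$. The summands are independent and 2-Lipschitz in $x$, have mean $f(x)$, and lie in an interval of length 2. Hoeffding's inequality on a $\delta^2$-net of $O(\delta^{-p})$ points completes the proof. □

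**Proof of Proposition 3.** Put $\eta=\epsilon/5$ and $X_z=X\cap\eta(z+[0,1]^p)$. Under (U), let $V=\{z:X_z\neq\emptyset\}$ and choose any $z^0\in V$. Under (G), choose $z^0$ with $x^0\in X_{z^0}$, and restrict $V$ to $|z-z^0|\le\eta^{-2}+2$.

For each $w$-cell $Q$ with $w=O(1/\eta)$, divide the corresponding cube into a constant number of pieces and apply Lemma 2 to each. This gives a model $\hat f_Q$ with error at most $w^2\eta^2/2$. Where pieces overlap we use the smallest model value, so minima are attained.

There are polynomially many cells in $1/\epsilon$. Regard their samples as drawn in advance and revealed on request. With the stated sample size, all models are accurate with probability at least $9/10$. Set
$$F_Q(z)=\eta^{-2}\min_{X_z}\hat f_Q+|z-z^0|,\qquad F(z)=F_{\{z\}}(z).$$
Then $|F_Q-F|\le w^2$.

Under (G), $F(z^0)-F(z)\le\eta^{-2}+1-|z-z^0|$. This gives the gap bound. It also shows that the restriction of $V$ removes no neighbor of a point with $F(z)\le F(z^0)$.

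Let $z$ solve the lattice problem, and let $\hat x$ minimize $\hat f_{\{z\}}$ on $X_z$. Every $x\in X$ with $\|x-\hat x\|\le\eta$ lies in some $X_{z'}$ with $|z'-z|\le1$. Hence $f(\hat x)\le f(x)+4\eta^2$.

Let $y$ minimize $f+5\eta\|\cdot-\hat x\|$ over these points $x$. Then $\|y-\hat x\|\le4\eta/5$, so the ball constraint is inactive. Thus $f'(y;v)\ge-5\eta\|v\|$ for every feasible direction $v$, and $\chi(y)\le\epsilon$. □

**Proof of Lemma 9.** For $t\le-R$ we have $f=-t+\text{const}$ on the stated domain. Suppose $t\ge-R$. Splitting and adding depths do not change $f$, and the interpolations are constant near their endpoints. So $f$ is smooth.

By legality, the center and width of a term of depth $a$ have first derivatives $O(1)$ and second derivatives $O(a^{-1/2})$. Any fading factor has first and second derivatives $O(a^{-1/2})$ and $O(a^{-1})$. The term therefore has gradient $O(\sqrt a)$ and Hessian $O(1)$. By nesting, at most two terms have nonzero derivatives at any point. This gives the upper bounds.

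For the lower bound, let $\phi\in[0,1]$ be the value of the trench's bump, taken as zero after the cap. Outside the cap,
$$\partial_tf=1-2\phi+E+P,\qquad |E|\le C\|\nabla_yf\|,\qquad P\ge0,\qquad P\phi=0.$$
To see this, consider the moves in turn.

- In a jump or carry, only one bump varies at a given point, and it is translated at bounded speed.
- In an open move, a merge, or the initial narrowing, the varying bumps are concentric. Their radial derivatives have the same sign, and their widths change at bounded speed.
- In a shrink, $P=-h\,\partial_tS\ge0$, and this vanishes on the trench.

If $\phi\notin[1/4,3/4]$, the identity gives $\|\nabla f\|\ge c$. If $\phi\in[1/4,3/4]$, the trench has radial derivative of size at least $cA/u\ge c$, and no other term cancels it. □

**Proof of Lemma 11.** *The curve.* Start with the segment from 0 to $(2R/3)\mathbf e_1$. Continue in the hyperplane $x_1=2R/3$ along a Hamiltonian path of the grid $C_3\sigma\mathbb Z^n\cap[0,R/2]^n$, with $C_3$ large. This path has length at least $c\sigma(R/\sigma)^n\ge4\ell$.

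Round its corners smoothly at scale $C_3\sigma$, keeping the first coordinate nondecreasing. Add to that coordinate a linear drift whose slope is a small constant times $R/\ell$. After truncation and reparametrization by arc length, we obtain a curve $\Gamma$ on $[0,3\ell]$ such that
$$\Gamma(t)=t\mathbf e_1\ \ (t\le R/2),\qquad \Gamma_1'\ge\theta\triangleq cR/\ell,\qquad \|\Gamma''\|\le\frac1{10\sigma},\qquad \|\Gamma'''\|\le\frac C{\sigma^2}.$$
For large $C_3$ and small $c_0$, its normal tube of radius $5\sigma$ is embedded in $[0,R]\times[-R,R]^n$.

Let $E(t)$ be the orthonormal normal frame that solves $E'=-\Gamma'(\Gamma'')^\top E$ and starts from the standard frame. Put $\Theta(t,y)=\Gamma(t)+E(t)y$. Then
$$\partial_t\Theta=(1-\Gamma''\cdot Ey)\,\Gamma',$$
and the scalar factor lies in $[1/2,3/2]$. Both $\Theta$ and its inverse have first derivatives $O(1)$ and second derivatives $O(1/\sigma)$.

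*The function.* Choose a smooth $g$ with $g(s)=s$ for $s\le R/8$, with $g'=2/\theta$ for $s\ge R/4$, and with $1\le g'\le2/\theta$ and $|g''|\le C/(\theta R)$ throughout. The function $G=g\circ\Theta_1$ satisfies $\partial_tG\ge1$, and hence $G\ge t$.

Let $\beta(t,y)=\Phi(y/(2\sigma))\,s(t)$, where $s$ decreases smoothly from 1 to 0 on $[\ell,2\ell]$. On the tube define
$$\tilde f\circ\Theta=\beta f+(1-\beta)G.$$
Put $\tilde f=g(x_1)$ at the other points with $x_1\ge0$, and $\tilde f=f$ for $x_1\le0$. These definitions agree with $f$ for all $x_1\le R/8$. So $\tilde f$ is smooth, and (b) and (c) hold.

Where $\beta<1$ we have $f=t$, and therefore
$$\partial_t(\tilde f\circ\Theta)=\beta+(1-\beta)\,\partial_tG+(t-G)\,\partial_t\beta\ge1.$$
Where $\beta=1$, Lemma 9 gives the gradient lower bound.

Finally, $\ell\le Cw_I^2\le C\sigma^2$. On the tube this gives $|f-G|\le C\sigma^2$ and $\|\nabla f\|+\|\nabla G\|\le C\sigma$, and both Hessians are bounded. The first and second derivatives of $\beta$ are $O(1/\sigma)$ and $O(1/\sigma^2)$. The product and chain rules now give the upper bounds in (a). □
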